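# Least squares estimation for the subcritical Heston model based on simulated paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions on the step size for consistency and asymptotic normality of the least squares estimator in the subcritical Heston model, when the sample is generated by the explicit square root Euler scheme. The limit laws at the thresholds involve a telegraph process and stable random variables. We also determine the bias caused by the implicit scheme.

## 1 Introduction

Limit theorems for estimators in diffusion models are commonly tested on paths produced by a numerical scheme. These theorems concern long time horizons, whereas schemes are usually justified on bounded ones. We examine this gap for the Heston model
$$\begin{cases} dY_t=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t,\\ dX_t=(\alpha-\beta Y_t)\,dt+\sigma_2\sqrt{Y_t}\,\big(\varrho\,dW_t+\sqrt{1-\varrho^2}\,dB_t\big),\end{cases}\tag{1.1}$$
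with $a,b,\sigma_1,\sigma_2>0$, $\alpha,\beta\in\mathbb R$, $|\varrho|<1$ and independent Wiener processes $W,B$.

Extending work of Overbeck and Rydén [17], Barczy, Nyul and Pap [4] studied the least squares estimator (LSE) $\hat\vartheta$ of $\vartheta=(a,b,\alpha,\beta)^\top$ from a continuous record on $[0,T]$. They proved that it is strongly consistent and that, as $T\to\infty$,
$$\sqrt T(\hat\vartheta-\vartheta)\xrightarrow{\mathcal L}\mathcal N_4(0,\mathbf S\otimes\boldsymbol\Sigma),\tag{1.2}$$
$$(\mathbf I_2\otimes\mathbf Q)(\hat\vartheta-\vartheta)\xrightarrow{\mathcal L}\mathcal N_4(0,\mathbf S\otimes\mathbf I_2).\tag{1.3}$$
The matrices $\mathbf S,\boldsymbol\Sigma$ and the random scaling $\mathbf Q$ are recalled below.

Two of the schemes in their numerical section discretize $\sqrt Y$. They are used there under the condition
$$\nu:=2a/\sigma_1^2>1,$$
which we assume throughout. The drift explicit square root Euler (DESRE) scheme is
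$$Z_{k+1}=Z_k+\Big(\frac c{Z_k}-\frac b2Z_k\Big)h+\frac{\sigma_1}2\sqrt h\,\eta_{k+1},\qquad c:=\frac a2-\frac{\sigma_1^2}8,$$
with independent standard normal $\eta_k$. The drift implicit (DISRE) scheme evaluates the drift at $Z_{k+1}$. Both take $Z_k^2$ as the simulated variance.

For which step sizes does the LSE computed from such a path obey the theorems that the simulation is meant to illustrate? For the DESRE scheme, with $h\to0$ and $T\to\infty$, we prove the following answer.

| Property | Necessary and sufficient condition |
|---|---|
| $\hat b,\hat\alpha,\hat\beta$ are weakly consistent | none |
| $\hat a$ is weakly consistent | $Th^{2\nu-1}\to0$ |
| either of (1.2), (1.3), when $\varrho\ne0$ | $Th^2\to0$ and $Th^{\nu-1}\to0$ |
| (1.2), when $\varrho=0$ | $Th^2\to0$ and $Th^{(6\nu-3)/5}\to0$ |
| (1.3), when $\varrho=0$ | $Th^2\to0$ and $Th^{(4\nu-2)/3}\to0$ |
| the $(\alpha,\beta)$ part of (1.3) | none |

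The condition $Th^2\to0$ removes the ordinary discretization bias. It does not imply (1.2) when $\varrho\neq0$ and $\nu<3$, and it does not even imply consistency when $\nu<3/2$. For a fixed step size, however small, $\hat a$ tends to infinity and $\hat\alpha$ has a random limit. Nevertheless the $(\alpha,\beta)$ part of (1.3) remains true.

Two kinds of rare events are responsible. At a rate of order $h^{\nu-1}$ per unit time, $Z$ changes sign. This cannot be seen in $Z^2$, but it turns the simulated correlation $\varrho$ into $-\varrho$. At a rate of order $h^{\nu-1/2}/z$, the chain lands so close to zero that the next step throws it beyond a given level $z\ge1$.

The explicit scheme converges pathwise on bounded intervals (Gyöngy [8]), and its moments are known to be infinite; see the introduction of Neuenkirch and Szpruch [16]. Convergence rates for the implicit scheme of Alfonsi [1] are given in [7, 16, 18]. Journel [10] observes that explicit schemes for singular Langevin dynamics eventually make abnormally large steps, and studies a scheme which rejects them. Brešar, Mijatović and Roberts [5] give necessary conditions for central limit theorems for Euler chains with a fixed step, where the heavy tails come from the target or the noise. We know of no earlier sharp thresholds or limit laws for the effect of the singularity.

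Our point process treatment of heavy-tailed least squares follows the idea of Davis and Resnick [6], used for branching models by Li and Ma [13] and by Barczy, Basrak, Kevei, Pap and Planinić [3]. In those papers the model is fixed and has heavy tails by assumption. Here the tails are created by the scheme, and their weight has to be determined as $h\to0$.

Section 2 contains notation and two general tools. In Section 3 we define the LSE and represent its error. Section 4 describes the long time behaviour of the DESRE scheme, and Section 5 contains the main theorems. In Section 6 we treat the DISRE scheme and account for the bias reported in [4].

## 2 Preliminaries

We always take $h\in(0,1/b]$, and we put
$$s:=\frac{\sigma_1}2,\qquad \kappa:=\frac c{s^2}=\nu-\frac12,\qquad d:=2\nu-2,\qquad q:=1-\frac{bh}2\in[\tfrac12,1).$$
The positive constants $C,\gamma$ may change from line to line. Neither they nor the constants implicit in $\asymp$ depend on $h$, on time indices or on a variable starting point $u$.

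Limits are taken along sequences of step sizes $h$ and sample sizes $n$ with $T:=nh\to\infty$. Passing to subsequences, we assume when convenient that non-negative deterministic sequences converge in $[0,\infty]$. By Lenglart's inequality, a local martingale with predictable variation $O_{\mathbb P}(y_n)$ is $O_{\mathbb P}(y_n^{1/2})$.

Let $Y_\infty$ have the stationary law of the first equation in (1.1), which is the Gamma law with shape $\nu$ and mean $a/b$. Put $m_j:=\mathbb E(Y_\infty^j)$. Then
$$m_1=\frac ab,\qquad v:=m_2-m_1^2=\frac{m_1^2}\nu,\qquad m_{-1}=\frac{\nu}{(\nu-1)m_1}.$$
Further, let
$$\bar{\mathbf G}:=\begin{bmatrix}1&-m_1\\-m_1&m_2\end{bmatrix},\quad \boldsymbol\Sigma:=\bar{\mathbf G}^{-1}\begin{bmatrix}m_1&-m_2\\-m_2&m_3\end{bmatrix}\bar{\mathbf G}^{-1},\quad \mathbf S(y,y'):=\begin{bmatrix}\sigma_1^2y&\varrho\sigma_1\sigma_2y'\\ \varrho\sigma_1\sigma_2y'&\sigma_2^2y\end{bmatrix},$$
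and $\mathbf S:=\mathbf S(1,1)$.

For a Poisson point process $\Pi$ on $\mathbb R$ with intensity $1/2$, put
$$\Gamma_j:=\sum_{y\in\Pi}|y|^{-2j},\qquad \Gamma_j^*:=\sum_{y\in\Pi}\operatorname{sgn}(y)|y|^{-2j},\qquad j=1,2,3.$$
The variable $\Gamma_j$ is positive and stable with index $1/(2j)$. In particular $\mathbb E(e^{-t\Gamma_1})=e^{-\sqrt{\pi t}}$.

For a unit rate Poisson process $\mathsf N$, define the telegraph average
$$\Theta_\omega:=\int_0^1(-1)^{\mathsf N(\omega t)}\,dt,\quad 0\le\omega<\infty,\qquad \Theta_\infty:=0.$$
For $\omega>0$ we have $\mathbb E(\Theta_\omega)<1$ and $\mathbb E(\Theta_\omega^2)\le1/\omega$.

We normalize total variation distance to be at most one. The first tool is a quantitative form of Harris' theorem.

**2.1 Theorem (Hairer and Mattingly [9, Theorems 1.3 and 3.2]).** *Let $\mathcal P$ be a Markov kernel, and let $V\ge1$ satisfy $\mathcal PV\le V/2+K$. Suppose that, for some $\delta>0$, $\|\mathcal P(u,\cdot)-\mathcal P(u',\cdot)\|_{TV}\le1-\delta$ whenever $V(u),V(u')\le8K$. Then there is a unique invariant law $\pi$, it satisfies $\pi(V)\le2K$, and*
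$$\|\mathcal P^k(u,\cdot)-\pi\|_{TV}\le CV(u)e^{-\gamma k},$$
*where $C,\gamma$ depend only on $K,\delta$.*

In [9] a common minorizing measure is assumed, but the proof uses it only for one pair of points at a time.

The second tool is a Poisson variant of the asymptotic Knight theorem of Pitman and Yor; see [19, Chapter XIII, Section 2]. We include a proof.

**2.2 Lemma.** *For each $n$, let $(N_t)_{t\le T}$ be a continuous local $(\mathcal F_t)$-martingale starting from zero. Continue it after $T$ by an independent Wiener process, and write $N_t=\mathsf B_n(\langle N\rangle_t)$ with a Wiener process $\mathsf B_n$. Let $0=t_0<\dots<t_I\le T$ be deterministic, and let $y_i\in\mathbb R\cup\{\infty\}$ be $\mathcal F_{t_i}$-measurable. Let $\Lambda$ be a locally finite measure on $\mathbb R$. Suppose that, for every continuous $\phi\ge0$ with compact support, in probability,*

*(i) the sum of the variables $\mathbb E(\phi(y_i)\mid\mathcal F_{t_{i-1}})$ tends to $\int\phi\,d\Lambda$, and their maximum tends to zero;*

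*(ii) $\max\{\langle N\rangle_{t_i}-\langle N\rangle_{t_{i-1}}:\phi(y_i)>0\}\to0$.*

*Then $\Pi_n:=\sum_i\delta_{y_i}$ and $\mathsf B_n$ converge jointly in law to a Poisson process on $\mathbb R$ with intensity $\Lambda$ and an independent Wiener process.*

**Proof.** For a step function $\psi$ with compact support, consider the bounded martingale
$$\mathcal E_t:=\exp\Big(\mathrm i\int_0^{\langle N\rangle_t}\psi\,d\mathsf B_n+\frac12\int_0^{\langle N\rangle_t}\psi(u)^2\,du\Big).$$
By (i), the number of indices with $\phi(y_i)>0$ is tight. Hence (ii) and the uniform continuity of $\int_0^\cdot\psi\,d\mathsf B_n$ give
$$\sum_i|\mathcal E_{t_i}/\mathcal E_{t_{i-1}}-1|\,(1-e^{-\phi(y_i)})\xrightarrow{\mathbb P}0.$$
The terms are bounded. Stopping when the sum first exceeds one shows that its compensator also tends to zero.

Put $r_i:=\mathbb E(e^{-\phi(y_i)}\mathcal E_{t_i}/\mathcal E_{t_{i-1}}\mid\mathcal F_{t_{i-1}})$. It follows that, uniformly in $k$,
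$$\prod_{i\le k}r_i=\exp\Big(-\sum_{i\le k}\mathbb E(1-e^{-\phi(y_i)}\mid\mathcal F_{t_{i-1}})+o_{\mathbb P}(1)\Big).$$
The full product tends to $r:=\exp(-\int(1-e^{-\phi})\,d\Lambda)$.

Stop the process $\mathcal E_{t_k}\prod_{i\le k}(e^{-\phi(y_i)}/r_i)$ just before the predictable product $\prod_{i\le k}|r_i|$ falls below $r/2$. The result is a bounded martingale with mean one, and the probability of stopping tends to zero. Therefore
$$\mathbb E(\mathcal E_\infty e^{-\Pi_n(\phi)})=\mathbb E(\mathcal E_{t_I}e^{-\Pi_n(\phi)})\to r.$$
This identifies the limit of the tight sequence $(\Pi_n,\mathsf B_n)$. □

## 3 LSE based on simulated paths

Let $(\mathcal F_t)$ be the augmented filtration of $(W,B)$. Let $\sqrt h\,\eta_k$ and $\sqrt h\,\tilde\eta_k$ be the increments of $W$ and of $\varrho W+\sqrt{1-\varrho^2}B$ over $[(k-1)h,kh]$. With $f(z):=qz+ch/z$, the DESRE sample of [4, Section 5] is
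$$Z_{k+1}=f(Z_k)+s\sqrt h\,\eta_{k+1},\qquad Y_k=Z_k^2,\qquad X_{k+1}=X_k+(\alpha-\beta Y_k)h+\sigma_2\sqrt{Y_kh}\,\tilde\eta_{k+1},$$
with fixed $Z_0>0$ and $X_0\in\mathbb R$. Almost surely no $Z_k$ vanishes. From now on $Y_k,X_k$ refer to the scheme, and sums without limits run over $k=0,\dots,n-1$.

Put $E_j:=h\sum Y_k^j$. The estimator and the random scaling are
$$\begin{bmatrix}\hat a&\hat\alpha\\ \hat b&\hat\beta\end{bmatrix}:=\mathbf G^{-1}\sum\begin{bmatrix}1\\-Y_k\end{bmatrix}\begin{bmatrix}Y_{k+1}-Y_k&X_{k+1}-X_k\end{bmatrix},\qquad \mathbf G:=\begin{bmatrix}T&-E_1\\-E_1&E_2\end{bmatrix},$$
$$\mathbf Q:=E_1^{-1/2}\begin{bmatrix}(TE_2-E_1^2)(E_1E_3-E_2^2)^{-1/2}&0\\-T&E_1\end{bmatrix}.$$
They exist almost surely for $n\ge2$, by the Cauchy–Schwarz inequality and $\mathbb P(Y_1=Y_0)=0$.

Let $U_k:=|Z_k|$, $\varepsilon_k:=\operatorname{sgn}Z_k$, $\xi_{k+1}:=\varepsilon_k\eta_{k+1}$ and $e_k:=s\sqrt h\,\xi_k$. The $\xi_k$ are independent and standard normal, and
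$$U_{k+1}=|f(U_k)+e_{k+1}|.$$
Squaring and using $2c+s^2=a$, we obtain
$$Y_{k+1}-Y_k=(a_h-b_hY_k)h+(ch/U_k)^2+\sigma_1f(U_k)\sqrt h\,\xi_{k+1}+s^2h(\xi_{k+1}^2-1),$$
where $a_h:=a-bch$ and $b_h:=b-b^2h/4$.

For $j=1,3$, put $M_j:=\sqrt h\sum U_k^j\xi_{k+1}$ and $\tilde M_j:=\sqrt h\sum U_k^j\tilde\eta_{k+1}$. Then
$$\mathbf G\begin{bmatrix}\hat a-a_h\\ \hat b-b_h\end{bmatrix}=\begin{bmatrix}A_1\\-A_2\end{bmatrix},\qquad \mathbf G\begin{bmatrix}\hat\alpha-\alpha\\ \hat\beta-\beta\end{bmatrix}=\sigma_2\begin{bmatrix}\tilde M_1\\-\tilde M_3\end{bmatrix},\tag{3.1}$$
where
$$\begin{aligned}A_1&:=\sum(ch/U_k)^2+\sigma_1qM_1+\sigma_1\sqrt h\sum(ch/U_k)\xi_{k+1}+s^2h\sum(\xi_{k+1}^2-1),\\ A_2&:=c^2hT+\sigma_1qM_3+\sigma_1chM_1+s^2h\sum Y_k(\xi_{k+1}^2-1).\end{aligned}\tag{3.2}$$
With $\bar Y:=E_1/T$ and $\Delta:=E_2-E_1^2/T$, this gives
$$\begin{aligned}\hat b-b_h&=\frac{\bar YA_1-A_2}\Delta,&\qquad \hat a-a_h&=\frac{A_1}T+\bar Y(\hat b-b_h),\\ \hat\beta-\beta&=\sigma_2\frac{\bar Y\tilde M_1-\tilde M_3}\Delta,&\hat\alpha-\alpha&=\frac{\sigma_2\tilde M_1}T+\bar Y(\hat\beta-\beta).\end{aligned}\tag{3.3}$$

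## 4 Long time behaviour of the explicit scheme

Let $P$ be the transition kernel of $(U_k)$, and let $\mathbb E_u$ refer to $U_0=u$. For $u>0$ put
$$x:=\frac u{s\sqrt h},\qquad \mu(u):=qx+\frac\kappa x,\qquad g(u):=(x\vee1)^{-d-3},\qquad \bar u:=u\vee\sqrt h.$$
We call $k$ a *flip* if $\varepsilon_k\ne\varepsilon_{k-1}$, and a *jump time* if $U_k\le h$. The jump sizes are $J_k:=(ch/U_k)\mathbf 1_{\{U_k\le h\}}$.

With $\varphi$ the standard normal density, the conditional density of $Z_{k+1}$ given $\mathcal F_{kh}$ is
$$z\mapsto\frac1{s\sqrt h}\,\varphi\Big(\varepsilon_k\mu(U_k)-\frac z{s\sqrt h}\Big).\tag{4.1}$$
Since $\mu\ge x/2$, it is at most $C_Mh^{-1/2}g(U_k)$ for $|z|\le M\sqrt h$. For the same reason, the conditional probability of a flip at $k+1$ is at most $Cg(U_k)$. The density bound yields
$$\mathbb P(J_{k+1}>z\mid\mathcal F_{kh})\le\frac{C\sqrt h\,g(U_k)}z,\qquad \mathbb E(J_{k+1}^{1/2}\mid\mathcal F_{kh})\le C\sqrt h\,g(U_k).\tag{4.2}$$

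On the scale $x$, the chain has drift close to $\kappa/x$ near the origin. We use perturbed power functions, as is customary for such chains since Lamperti [12]; see also [15]. Fix $p$ with $0\vee(d-2)<p<d$.

**4.1 Lemma.** *There is a function $V_0(u)\asymp\bar u^{-d}+\bar u^{-p}$ such that*
$$PV_0\le\sqrt q\,V_0+Ch-\gamma h\bar u^{-p-2}-\gamma h^{1-\nu}g.\tag{4.3}$$
*In particular, $h^{\nu-1}V_0\le C$ and*
$$\sum\mathbb E_ug(U_k)\le Ch^{\nu-1}(V_0(u)+T),\qquad h\sum\mathbb E_u\bar U_k^{-p-2}\le C(V_0(u)+T).\tag{4.4}$$

**Proof.** For $t>0$ let $\psi_t(x):=(x\vee(2+1/d))^{-t}$. One step takes $x$ to $|\mu+\xi|$. Apply Taylor's formula on $\{|\xi|\le x/4\}$, where the odd terms have mean zero, and a Gaussian tail bound on the complement. As $x\to\infty$, uniformly in $h$,
$$(P-I)\psi_t=\big(q^{-t}-1+O(hx^{-2})\big)x^{-t}+\tfrac t2(t-d)x^{-t-2}+O(x^{-t-4}).\tag{4.5}$$
Here $q^{-t}-1\asymp h$.

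The function $\Phi:=\psi_d-\psi_{d+1}$ is non-increasing and comparable to $(x\vee1)^{-d}$. For a sufficiently large $K$ and all $x\ge K$, (4.5) gives
$$(P-I)\Phi\le Chx^{-d}-\gamma x^{-d-3},\qquad (P-I)\psi_p\le Chx^{-p}-\gamma x^{-p-2}.$$
For $x\ge K$ these bounds remain true for the smaller functions $\Phi(\cdot\vee K)$ and $\psi_p(\cdot\vee K)$. For $x<K$ both of these functions are at their maximum, and the next state exceeds $2K$ with probability at least $\mathbb P(\xi_1>2K)$. Their drifts are therefore at most $-\gamma$ there.

Thus $V_0:=h^{-d/2}\Phi(x\vee K)+h^{-p/2}\psi_p(x\vee K)$ satisfies
$$(P-I)V_0\le ChV_0-\gamma h\bar u^{-p-2}-\gamma h^{-d/2}g.$$
Since $p<d<p+2$, any fixed multiple of $V_0$ is at most $C+\frac\gamma2\bar u^{-p-2}$. As $1-\sqrt q\le Ch$, this proves (4.3). Summation gives (4.4). □

Next we separate the effect of the jumps. Let $H_0:=0$. Put $H_{k+1}:=J_k$ if $k$ is a jump time, and $H_{k+1}:=qH_k$ otherwise. Let $D_k:=U_k-H_k$.

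**4.2 Lemma.** *For all $t\ge1$ and $k\geq0$,*
$$(\mathbb E_u|D_k|^t)^{1/t}\le q^ku+C_t,\qquad \mathbb E_uH_k^{1/2}\le Cq^{k/2}J_0^{1/2}+Ch^\kappa(1+V_0(u)).$$

**Proof.** If $U_k\le h$, then $|D_{k+1}|\le h+|e_{k+1}|$. Suppose that $U_k>h$. Then $D_{k+1}\ge qD_k+e_{k+1}$. If also $U_k\le1$, then $D_{k+1}\le1+c+|e_{k+1}|$. If $U_k>1$, then either there is a flip and $D_{k+1}\le U_{k+1}\le|e_{k+1}|$, or $D_{k+1}\le qD_k+ch+e_{k+1}$. In all cases,
$$(qD_k+e_{k+1})\wedge(-C-|e_{k+1}|)\le D_{k+1}\le(qD_k+ch+e_{k+1})\vee(C+|e_{k+1}|).$$
Iteration gives
$$|D_k|\le q^ku+C+3\max_{1\le l\le k}\Big|\sum_{i=l}^kq^{k-i}e_i\Big|.$$
The summands are independent centred Gaussian variables with total variance at most $2s^2/b$. Doob's inequality proves the first bound.

For the second, use $H_k^{1/2}\le\sum_{l<k}q^{(k-1-l)/2}J_l^{1/2}$, the bound (4.2), and the iterated form of (4.3):
$$\mathbb E_uV_0(U_k)+\gamma h^{1-\nu}\sum_{l<k}q^{(k-1-l)/2}\,\mathbb E_ug(U_l)\le q^{k/2}V_0(u)+C.\qquad\square$$

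The absolute value of the scheme mixes at a speed which does not depend on $h$.

**4.3 Lemma.** *Let $V:=1+V_0+f^{1/2}$. The kernel $P$ has a unique invariant law $\pi_h$, and*
$$P^kV\le Cq^{k/2}V+C,\qquad \pi_h(V)\le C,\qquad \|P^k(u,\cdot)-\pi_h\|_{TV}\le CV(u)e^{-\gamma kh}.$$

**Proof.** For $k\ge1$ the density of $U_k$ is at most $Ch^{-1/2}$, so $\mathbb E_u(ch/U_k)^{1/2}\le C$. Together with Lemmas 4.1 and 4.2, this proves the first bound. Choose $t_0$ and $K$, independent of $h$, such that $P^mV\le V/2+K$ for $m:=\lceil t_0/h\rceil$. It remains to check the overlap condition of Theorem 2.1 for $P^m$.

For small $h$, the set $\{V\le8K\}$ lies in a fixed compact subinterval of $(0,\infty)$. Started there, $U$ has a flip or enters $(0,\sqrt{ch})$ within $m$ steps with probability at most $Ch^{\nu-1}$, by (4.4). Until then it agrees with the chain
$$U'_{k+1}=qU'_k+\frac{ch}{U'_k\vee\sqrt{ch}}+e_{k+1},$$
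whose drift map is 1-Lipschitz on $\mathbb R$.

We couple two copies of $U'$ by a change of measure, in the manner of [2]. Start them from $u$ and $u'$ with the same noise. At each step, shift the noise of one copy predictably towards the other copy, by at most $|u-u'|/m$. They can be made to meet by step $m$. Hence the relative entropy between the two unshifted laws at step $m$ is at most $|u-u'|^2/(2s^2mh)\le C$. By the Bretagnolle–Huber inequality [20, Lemma 2.6], their total variation distance is at most $1-e^{-C}/2$. This gives the overlap for $h\le h_0$, with some $h_0>0$.

For $h>h_0$, the overlap holds after one step, since $f$ is bounded on $\{V\le8K\}$ and the noise variance is bounded below. □

The law $\pi_h$ has a continuous density $p_h$ on $[0,\infty)$. We define the *jump rate* and the *switching rate* by
$$\lambda_h:=c\,p_h(0)=\frac{2c}{s\sqrt h}\,\pi_h(\varphi\circ\mu),\qquad \omega_h:=\frac{\mathbb P_{\pi_h}(Z_{n_h}<0)}{n_hh},\qquad n_h:=\Big\lceil\frac{\log^3(2+1/h)}h\Big\rceil.$$
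Under $\mathbb P_{\pi_h}$, the initial value $Z_0>0$ has law $\pi_h$.

**4.4 Proposition.** *We have $\lambda_h\asymp h^{\nu-1/2}$ and $\omega_h\asymp h^{\nu-1}$.*

**Proof.** Integrating (4.3) gives $\pi_h(g)\le Ch^\nu$, which implies both upper bounds.

By (4.5), the bounded function $\Psi:=\psi_d+\psi_{d+1}$ satisfies $(P-I)\Psi\ge\gamma hx^{-d}$ for $x\ge K$, with $K$ large. Since $\pi_h((P-I)\Psi)=0$,
$$\pi_h(x<K)\ge\gamma h\,\pi_h\big((x\vee K)^{-d}\big)\ge\gamma h^{1+d/2}=\gamma h^\nu.$$
The second inequality holds because $\pi_h(u^{1/2})\le C$. The density bound following (4.1) gives $\pi_h(x<\delta)\le C\delta h^\nu$ for $\delta\le1$. Thus $\pi_h(\delta\le x<K)\ge\gamma h^\nu$ for a small fixed $\delta$.

On this set $\mu$ is bounded. Hence $\pi_h(\varphi\circ\mu)$ and the stationary probability of a flip are both at least $\gamma h^\nu$. This proves the claim for $\lambda_h$.

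Let $F$ be the number of flips in $n_h$ steps. Given the path of $U$, the flips are independent and have probabilities $p_k\le1/2$, by (4.1). Consequently
$$\mathbb P(F\text{ is odd}\mid U)=\tfrac12\Big(1-\prod_k(1-2p_k)\Big)\ge\tfrac12\,\mathbb P(F\ge1\mid U).$$
By (4.4), $\sup_u\mathbb E_uF\le C(1+h^{\nu}n_h)\le C$. The Markov property then gives $\mathbb E_{\pi_h}F^2\le C\,\mathbb E_{\pi_h}F$. By the Cauchy–Schwarz inequality,
$$\mathbb P_{\pi_h}(F\ge1)\ge\gamma\,\mathbb E_{\pi_h}F\ge\gamma n_hh^\nu.$$
This proves the claim for $\omega_h$. □

We return to a fixed $Z_0$. For small $h$ we then have $J_0=0$, and always $V(U_0)\le C$. The next proof identifies occupation measures through the generator, as in Lamberton and Pagès [11].

**4.5 Lemma.** *If $h\to0$, then for every bounded continuous $F$ on $(0,\infty)$,*
$$\frac1n\sum\varepsilon_k^{\,i}\big(F(U_k)-\mathbb EF(Y_\infty^{1/2})\big)\xrightarrow{\mathbb P}0,\qquad i=0,1.$$

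**Proof.** By (4.4) and Lemma 4.3, the random measures $\frac1n\sum\delta_{Z_k}$ are tight on $\mathbb R\setminus\{0\}$. Let $\mathcal A\phi:=\frac{s^2}2\phi''+(\frac cz-\frac{bz}2)\phi'$. For $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$, Taylor's formula and Gaussian tail bounds give, uniformly in $Z_k$,
$$\mathbb E(\phi(Z_{k+1})-\phi(Z_k)\mid\mathcal F_{kh})=h\mathcal A\phi(Z_k)+o(h)+O(\mathbf 1_{\{U_k\le\sqrt h\}}).$$
The conditional variance of $\phi(Z_{k+1})$ is $O(h)$. By (4.4), the indicators have sum $O_{\mathbb P}(Th^{\nu-1})$. Hence $\frac1n\sum\mathcal A\phi(Z_k)\to0$ in probability.

Every limit measure therefore almost surely annihilates all the functions $\mathcal A\phi$. On each half-line it has a density of the form
$$|z|^{2\nu-1}e^{-2bz^2/\sigma_1^2}\big(C_1+C_2\,\mathfrak s(|z|)\big),$$
where $\mathfrak s$ is a scale function of $\mathcal A$. As $\nu>1$ and $b>0$, the range of $\mathfrak s$ is $\mathbb R$. Positivity forces $C_2=0$. So every limit is a mixture of the laws of $\pm Y_\infty^{1/2}$, and the assertion follows. □

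Put
$$R:=T\lambda_h\asymp Th^{\nu-1/2},\qquad \bar\varepsilon:=\frac1n\sum\varepsilon_k,\qquad E_j^*:=h\sum\varepsilon_kY_k^j.$$
When it is large, $R$ is the order of the largest jump. By (4.2) and (4.4), for $z,\delta>0$ and $t>1$,
$$\sum_{k=1}^n\mathbb P(J_k>z)\le\frac{CR}z,\qquad \sum_{k=1}^n\mathbb E\big(J_k^t\mathbf 1_{\{J_k\le\delta R\}}\big)\le C_t\delta^{t-1}R^t.\tag{4.6}$$
Hence $\sum J_k^t=O_{\mathbb P}(R^t)$. Each non-zero $J_k$ is at least $c$, so the expected number of jump times is $O(R)$.

Let $D^*:=h+\max_{1\le k\le n}(|D_k|+|e_k|)$. If $Th^{\nu-1}$ is bounded away from zero, then $n$ is at most a power of $T$. In that case Lemma 4.2 gives
$$D^*=O_{\mathbb P}(T^\delta)\qquad\text{for every }\delta>0.\tag{4.7}$$

**4.6 Lemma.** *For $j=1,2,3$,*
$$\begin{aligned}E_j&=Tm_j+\frac h{1-q^{2j}}\sum J_k^{2j}+o_{\mathbb P}(T+R^{2j}),\\ E_j^*&=T\bar\varepsilon m_j+\frac h{1-q^{2j}}\sum\varepsilon_kJ_k^{2j}+o_{\mathbb P}(T+R^{2j}).\end{aligned}\tag{4.8}$$
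*Further, $M_j$ and $\tilde M_j$ are $O_{\mathbb P}(\sqrt T+R^j)$ for $j=1,3$, and*
$$\begin{aligned}A_1&=c^2m_{-1}hT+\sum J_k^2+\sigma_1M_1+o_{\mathbb P}(hT+\sqrt T+R^2),\\ A_2&=c^2hT+\sigma_1qM_3+o_{\mathbb P}(\sqrt T+R^3),\\ \Delta&=Tv+\frac h{1-q^4}\sum J_k^4+o_{\mathbb P}(T+R^4).\end{aligned}\tag{4.9}$$

**Proof.** Put $t=2j$ and let $i\in\{0,1\}$. First we show that
$$h\sum\varepsilon_k^{\,i}H_k^t=\frac h{1-q^t}\sum\varepsilon_k^{\,i}J_k^t+o_{\mathbb P}(T+R^t).\tag{4.10}$$
If $R\to0$, both sums vanish with probability tending to one. So suppose that $R$ is bounded away from zero, in which case (4.7) applies.

Given a jump time $l<n$, let $l'$ be the first later index which is a jump time, a flip or $n$. For $l<k<l'$ we have $H_k=q^{k-l-1}J_l$ and $\varepsilon_k=\varepsilon_l$. The contributions of this jump to the two sums in (4.10) therefore differ by at most $CH_{l'}^t$.

If $l'$ is a jump time or a flip, then $U_{l'}\le h\vee|e_{l'}|$, so $H_{l'}\le D^*$. The case $l'=n$ occurs at most once, and $H_n=O_{\mathbb P}(1)$. The total difference is $O_{\mathbb P}(1+R(D^*)^t)=O_{\mathbb P}(RT^{1/4})$. This proves (4.10).

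For $\delta\in(0,1)$ we have $|U_k^t-H_k^t|\le\delta H_k^t+C_\delta|D_k|^t$. If $h$ is bounded away from zero, then $T=o(R^t)$, and this inequality already proves (4.8).

Let $h\to0$ and $M>0$. The variable
$$\big(|U_k^t-H_k^t-U_k^t\wedge M|-\delta H_k^t\big)^+$$
is at most $\delta+(1+|D_k|)^{2t}/M$ if $H_k\le\delta$, and at most $C_\delta|D_k|^t+M$ otherwise. By Lemma 4.2, $\sup_k\mathbb P(H_k>\delta)\to0$. Its mean is thus at most $\delta+C/M+o(1)$, uniformly in $k$. Apply Lemma 4.5 to $u^t\wedge M$, and let $M\to\infty$ and $\delta\to0$. This proves (4.8), and the claims for $M_j$, $\tilde M_j$ and $\Delta$ follow.

In $\sum(ch/U_k)^2$, the jump times contribute $\sum J_k^2$. By the density bound and (4.4), the terms with $h<U_k\le\sqrt h$ have total mean $O(1+R)=o(\sqrt T+R^2)$. If $h\to0$, the remaining terms have sum $c^2hT(m_{-1}+o_{\mathbb P}(1))$. This follows from Lemma 4.5, with uniform integrability supplied by the second bound in (4.4). If $h$ is bounded away from zero, their sum is $O(T)=o(R^2)$.

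The last two terms of $A_1$ in (3.2) are then $O_{\mathbb P}(h\sqrt T+T^{1/4}+R)$ and $O_{\mathbb P}(\sqrt{hT})$. Those of $A_2$ are $O_{\mathbb P}(h(\sqrt T+R))$ and $O_{\mathbb P}(\sqrt h(\sqrt T+R^2))$. We may assume that either $h\to0$ or $R\asymp T$. In both cases these terms, and also $(1-q)M_1$, lie within the errors in (4.9). □

Let $L_j:=(T+R^{2j})^{1/2}$ for $j=1,3$, and put
$$\mathbf M_n:=\Big(\frac{M_1}{L_1},\frac{M_3}{L_3},\frac{\tilde M_1}{L_1},\frac{\tilde M_3}{L_3}\Big)^\top,\qquad \mathbf C_n:=\begin{bmatrix}E_1/L_1^2&E_2/(L_1L_3)\\E_2/(L_1L_3)&E_3/L_3^2\end{bmatrix}.$$
Define $\mathbf C_n^*$ in the same way from the $E_j^*$.

**4.7 Proposition.** *Suppose that $h$ converges, $T\omega_h\to\omega\in[0,\infty]$, and $R^j/L_j\to\tau_j$ for $j=1,3$. Put*
$$w_j:=\lim\frac h{1-q^{2j}},\qquad\boldsymbol\tau:=\operatorname{diag}(\tau_1,\tau_3),\qquad\bar{\boldsymbol\tau}:=(\mathbf I_2-\boldsymbol\tau^2)^{1/2},$$
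$$\mathbf m:=\begin{bmatrix}m_1&m_2\\m_2&m_3\end{bmatrix},\qquad \boldsymbol\Gamma:=\begin{bmatrix}w_1\Gamma_1&w_2\Gamma_2\\w_2\Gamma_2&w_3\Gamma_3\end{bmatrix},$$
*and define $\boldsymbol\Gamma^*$ likewise from the $\Gamma_j^*$. Then $(\mathbf C_n,\mathbf C_n^*,\mathbf M_n)\xrightarrow{\mathcal L}(\mathbf C,\mathbf C^*,\mathbf M)$, where*
$$\mathbf C=\bar{\boldsymbol\tau}\mathbf m\bar{\boldsymbol\tau}+\boldsymbol\tau\boldsymbol\Gamma\boldsymbol\tau,\qquad \mathbf C^*=\Theta_\omega\bar{\boldsymbol\tau}\mathbf m\bar{\boldsymbol\tau}+\boldsymbol\tau\boldsymbol\Gamma^*\boldsymbol\tau.$$
*Given $(\Theta_\omega,\Pi)$, the vector $\mathbf M=(\mathsf M_1,\mathsf M_3,\tilde{\mathsf M}_1,\tilde{\mathsf M}_3)^\top$ is centred normal with covariance*
$$\begin{bmatrix}\mathbf C&\varrho\mathbf C^*\\ \varrho\mathbf C^*&\mathbf C\end{bmatrix}.\tag{4.11}$$
*The matrix $\mathbf C$ is almost surely positive definite. If $R\to\infty$, then $R^{-2j}\sum J_k^{2j}\xrightarrow{\mathcal L}\Gamma_j$ for $j=1,2,3$, jointly with the above.*

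Note that $R\asymp\sqrt h\,T\omega_h$. Hence $\omega<\infty$ implies $h\to0$, $R\to0$ and $\boldsymbol\tau=0$, so the joint law of $\Theta_\omega$ and $\Pi$ plays no role.

**Proof.** The vector $\mathbf M_n$ is the terminal value of an integral of a step process with respect to $(W,B)$. Its quadratic variation is (4.11), with $\mathbf C_n,\mathbf C_n^*$ in place of $\mathbf C,\mathbf C^*$. Let $N$ be any fixed linear combination of the coordinates of this integral.

In each case below we choose marks satisfying Lemma 2.2. We check that $(\mathbf C_n,\mathbf C_n^*)$ converges, jointly with $\Pi_n$, to the stated function of the limiting point process. Since $N_T=\mathsf B_n(\langle N\rangle_T)$, the conditional normality then follows by the Cramér–Wold device.

*Case $\omega=0$.* By (4.4), there is no flip with probability tending to one. By (4.8), both matrices tend to $\mathbf m$. No marks are needed.

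*Case $0<\omega<\infty$.* Here $T\asymp h^{1-\nu}$. Divide the steps into consecutive blocks. Each consists of a gap of $\lceil h^{-1}\log^2(1/h)\rceil$ steps, followed by a main part of $n_h$ steps. Let $t_i$ be the time at which block $i$ ends. Put $y_i:=t_i/T$ if its main part contains an odd number of flips, and $y_i:=\infty$ otherwise.

By Lemma 4.3,
$$\mathbb P(y_i<\infty\mid\mathcal F_{t_{i-1}})=n_hh\,\omega_h+O\big(V(U_{t_{i-1}/h})\,e^{-\gamma\log^2(1/h)}\big).$$
The total of the absolute errors tends to zero in mean. So condition (i) holds, with $\Lambda$ equal to $\omega$ times Lebesgue measure on $[0,1]$.

With probability tending to one there is no jump time, and then $U_k=D_k$ for all $k\le n$. The increment of $\langle N\rangle$ over any block is then at most $CT^{-1}\log^3(1/h)(1+D^*)^6$. By (4.7), condition (ii) holds.

By (4.4), the expected number of flips is $O(1)$, and the expected number inside the gaps is $O(1/\log(1/h))$. Hence
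$$\bar\varepsilon=\int_0^1(-1)^{\Pi_n([0,t])}\,dt+o_{\mathbb P}(1)\xrightarrow{\mathcal L}\Theta_\omega.$$
Together with (4.8), this completes the case.

*Case $\omega=\infty$.* First, $\bar\varepsilon\to0$ in probability if $h\to0$. Indeed, the preceding proof that $\bar\varepsilon$ converges applies, with $N=0$, to any initial laws for which $\mathbb EV(U_0)$ is bounded. By Lemma 4.3, it applies uniformly to successive windows of $\lceil M/(h\omega_h)\rceil$ steps. Thus $\limsup\mathbb E|\bar\varepsilon|\le\mathbb E|\Theta_M|\le M^{-1/2}$ for every $M$. If $h$ has a positive limit, then $\bar{\boldsymbol\tau}=0$ and $\bar\varepsilon$ is irrelevant.

If $R$ is bounded, both matrices have constant limits by (4.8), and no marks are needed. Let $R\to\infty$, and take
$$t_k:=kh,\qquad y_k:=RZ_k/(ch),\qquad 1\le k<n.$$
Put $\chi:=\varphi\circ\mu$. By (4.1), uniformly on compact sets, the conditional density of $y_{k+1}$ equals
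$$\frac{c\sqrt h}{sR}\big(\chi(U_k)+o(1)\,g(U_k)\big).\tag{4.12}$$

Let $\bar\chi:=\chi-\pi_h(\chi)$. Split the following sum at $l=Ah^{-1}\log(2+1/h)$, with a large constant $A$. Using (4.4) and $\pi_h(g)\le Ch^\nu$ before that point, and Lemma 4.3 after it, we get
$$\sup_m\Big|\sum_{l<m}P^l\bar\chi\Big|\le C(1+h^\nu V).$$
Since $\bar\chi$ is bounded and $|\bar\chi|\le C(g+h^\nu)$, the Markov property yields
$$\mathbb E\Big(\sum\bar\chi(U_k)\Big)^2\le C\sum\mathbb E\big(|\bar\chi(U_k)|(1+h^\nu V(U_k))\big)\le CTh^{\nu-1}.$$
But $n\pi_h(\chi)\asymp Th^{\nu-1}\to\infty$. Hence $\sum\chi(U_k)=n\pi_h(\chi)(1+o_{\mathbb P}(1))$. By the definition of $\lambda_h$, the densities (4.12) have sum tending to $1/2$. Each is $O(1/R)$, so condition (i) holds with intensity $1/2$.

If $y_k$ lies in a fixed compact set, then $U_k\le h$ for large $n$. Consequently $qU_{k-1}\le U_k+|e_k|\le D^*$. The corresponding increment of $\langle N\rangle$ is at most $C(1+D^*)^6/T$, which proves condition (ii).

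We have $\varepsilon_kJ_k/R=1/y_k$ whenever $|y_k|\le R/c$. Apply the continuous mapping theorem to the points with $|y_k|\le1/\delta$, and (4.6) to the others. Letting $\delta\to0$ gives, jointly with $\Pi_n$,
$$R^{-2j}\Big(\sum J_k^{2j},\ \sum\varepsilon_kJ_k^{2j}\Big)\xrightarrow{\mathcal L}(\Gamma_j,\Gamma_j^*),\qquad j=1,2,3.$$
Together with (4.8), this completes the case.

Finally, $\mathbf m$ and $\boldsymbol\Gamma$ are positive definite by the Cauchy–Schwarz inequality. No non-zero vector is annihilated by both $\boldsymbol\tau$ and $\bar{\boldsymbol\tau}$. Hence $\mathbf C$ is positive definite. □

## 5 Consistency and asymptotic normality of LSE

We begin with consistency.

**5.1 Theorem.** *Let $h\to0$. Then $(\hat b,\hat\alpha,\hat\beta)\xrightarrow{\mathbb P}(b,\alpha,\beta)$. If $T\lambda_h^2\to r\in[0,\infty]$, then*
$$\hat a-a\xrightarrow{\mathcal L}r\,\Gamma_1,$$
*which for $r=\infty$ means that $\hat a\to\infty$ in probability. In particular, $\hat a$ is weakly consistent if and only if $Th^{2\nu-1}\to0$.*

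**Proof.** Lemma 4.6 and Proposition 4.7 give $\bar Y=O_{\mathbb P}(1+R^2/T)$ and $1/\Delta=O_{\mathbb P}(1/(T+R^4))$. Also $R^j/(T+R^4)\le T^{j/4-1}$ for $0\le j\le4$. Substituting in (3.3), we obtain
$$\hat b-b=O_{\mathbb P}(h+T^{-1/4}),\qquad \hat\beta-\beta=O_{\mathbb P}\Big(\frac{\sqrt T+R^3}{T+R^4}\Big),\qquad \hat\alpha-\alpha=O_{\mathbb P}(T^{-1/4}+\lambda_h).$$
All three bounds tend to zero. In the same way,
$$\hat a-a=\frac1T\sum J_k^2+o_{\mathbb P}(1+R^2/T).$$
Since $R^2/T=T\lambda_h^2\asymp Th^{2\nu-1}$, the rest follows from (4.6) and Proposition 4.7. □

The next theorem describes the three ways in which (1.2) begins to fail. Put
$$\mathbf u=\begin{bmatrix}u_1\\u_2\end{bmatrix}:=\frac b{16\nu(\nu-1)}\begin{bmatrix}(4\nu-2)a\\b\end{bmatrix}.$$

**5.2 Theorem.** *Suppose that*
$$\sqrt T\,h\to\ell\in[0,\infty),\qquad T\omega_h\to\omega\in[0,\infty],\qquad T^5\lambda_h^6\to r\in[0,\infty).$$
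*Then*
$$\sqrt T(\hat\vartheta-\vartheta)\xrightarrow{\mathcal L}\ell\,(u_1,u_2,0,0)^\top+\boldsymbol\Xi^{1/2}\boldsymbol\zeta,$$
*where $\boldsymbol\zeta$ is a standard normal vector independent of*
$$\boldsymbol\Xi:=\mathbf S(1,\Theta_\omega)\otimes\boldsymbol\Sigma+\frac r{3bv^2}\,\mathbf S(\Gamma_3,\Gamma_3^*)\otimes\begin{bmatrix}m_1^2&m_1\\m_1&1\end{bmatrix}.$$

Thus the correlation $\varrho$ in (1.2) is replaced by $\varrho\Theta_\omega$. For $r>0$, each coordinate also acquires a symmetric stable component of index $1/3$.

**Proof.** We have $h\to0$ and $R^6/T\to r$. Hence $\mathbf G/T\to\bar{\mathbf G}$ in probability, and $\sum J_k^2=o_{\mathbb P}(\sqrt T)$.

Using $c=a(2\nu-1)/(4\nu)$ and the moments in Section 2, we compute
$$c^2\bar{\mathbf G}^{-1}\begin{bmatrix}m_{-1}\\-1\end{bmatrix}=\Big(\frac14+\frac1{16\nu(\nu-1)}\Big)\begin{bmatrix}2ab\\b^2\end{bmatrix}=\mathbf u+\begin{bmatrix}bc\\b^2/4\end{bmatrix}.\tag{5.1}$$
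So (3.1) and (4.9) yield
$$\sqrt T(\hat\vartheta-\vartheta)=\sqrt T\,h\begin{bmatrix}u_1\\u_2\\0\\0\end{bmatrix}+\frac{\mathbf I_2\otimes\bar{\mathbf G}^{-1}}{\sqrt T}\begin{bmatrix}\sigma_1M_1\\-\sigma_1M_3\\ \sigma_2\tilde M_1\\-\sigma_2\tilde M_3\end{bmatrix}+o_{\mathbb P}(1+\sqrt T\,h).\tag{5.2}$$
This expansion uses only $h\to0$ and $R^6=O(T)$. Now apply Proposition 4.7, with $L_1^2\sim T$, $L_3^2\sim(1+r)T$, $\tau_1=0$, $\tau_3^2=r/(1+r)$ and $w_3=1/(3b)$. □

**5.3 Corollary.** *Let $h\to0$. If $\varrho\ne0$, then (1.2) holds if and only if $Th^2\to0$ and $Th^{\nu-1}\to0$. If $\varrho=0$, it holds if and only if $Th^2\to0$ and $Th^{(6\nu-3)/5}\to0$.*

**Proof.** By Proposition 4.4, $R^6/T\asymp(Th^{(6\nu-3)/5})^5$. Since $(6\nu-3)/5>\nu-1$, sufficiency follows from Theorem 5.2.

Conversely, assume (1.2). Theorem 5.1 gives $R^2/T\to0$. Suppose that $R^6/T\to\infty$ along a subsequence. Then $\tilde M_3/R^3$ has an almost surely non-zero limit in law, while $\bar Y\tilde M_1=o_{\mathbb P}(R^3)$. Since $\sqrt TR^3/(T+R^4)\to\infty$, (3.3) gives $\sqrt T|\hat\beta-\beta|\to\infty$ in probability. This is a contradiction, so $R^6/T$ is bounded. By (5.2) and $u_2>0$, the sequence $\sqrt T\,h$ is bounded too.

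Theorem 5.2 therefore applies along subsequences. Its limit has infinite variance unless $r=0$. It then has non-zero mean unless $\ell=0$. Finally, its covariance $\mathbf S(1,\mathbb E\Theta_\omega)\otimes\boldsymbol\Sigma$ equals $\mathbf S\otimes\boldsymbol\Sigma$ only if $\varrho=0$ or $\omega=0$. □

The random scaling is less sensitive to the jumps.

**5.4 Theorem.** *(i) For every sequence of step sizes in $(0,1/b]$,*
$$\mathbf Q(\hat\alpha-\alpha,\hat\beta-\beta)^\top\xrightarrow{\mathcal L}\mathcal N_2(0,\sigma_2^2\mathbf I_2).$$

*(ii) Let $h\to0$. Then $\mathbf Q(\hat a-a,\hat b-b)^\top\xrightarrow{\mathcal L}\mathcal N_2(0,\sigma_1^2\mathbf I_2)$ if and only if $Th^2\to0$ and $Th^{(4\nu-2)/3}\to0$.*

*(iii) Let $h\to0$. Then (1.3) holds if and only if the conditions in (ii) hold and, in case $\varrho\ne0$, also $Th^{\nu-1}\to0$.*

**Proof.** (i) Direct multiplication gives
$$\mathbf Q\mathbf G^{-1}\begin{bmatrix}z_1\\-z_3\end{bmatrix}=\Big(\frac{E_2z_1-E_1z_3}{\sqrt{E_1(E_1E_3-E_2^2)}},\ -\frac{z_1}{\sqrt{E_1}}\Big)^\top.\tag{5.3}$$
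The right side is unchanged if we replace $z_j$ by $z_j/L_j$ and $E_1,E_2,E_3$ by the entries of $\mathbf C_n$. With the entries of any positive definite matrix, it maps a centred normal vector with that covariance to a standard normal vector. So (3.1) and Proposition 4.7 prove (i).

(ii) The two conditions say that $hT+R^2=o(\sqrt T)$. Under them $\mathbf G=O_{\mathbb P}(T)$, and (3.1) and (4.9) give
$$\mathbf G(\hat a-a,\hat b-b)^\top=\sigma_1\big(M_1+o_{\mathbb P}(L_1),\,-M_3+o_{\mathbb P}(L_3)\big)^\top.$$
The argument for (i) then applies.

Without these conditions, the second coordinate of $\mathbf Q(\hat a-a,\hat b-b)^\top$ equals
$$-\frac{A_1-bchT+b^2hE_1/4}{\sqrt{E_1}}=-\frac{\sigma_1M_1+u_*hT+\sum J_k^2+o_{\mathbb P}(hT+\sqrt T+R^2)}{\sqrt{E_1}},$$
where
$$u_*:=c^2m_{-1}-bc+\frac{ab}4=\frac{ab(4\nu-3)}{16\nu(\nu-1)}>0.$$
Here $M_1/\sqrt{E_1}$ is asymptotically standard normal. If the conditions fail, then $(hT+R^2)/L_1$ has a limit in $(0,\infty]$ along a subsequence. By Proposition 4.7, along a further subsequence the coordinate tends either to $-\infty$, or to an $\mathcal N(0,\sigma_1^2)$ variable minus a strictly positive variable. The latter cannot have law $\mathcal N(0,\sigma_1^2)$, since the mean of its arctangent is negative.

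(iii) Assume the conditions in (ii), which are necessary. Every subsequential limit in (1.3) is then conditionally centred normal, with the required diagonal blocks. Its off-diagonal block is also the required one if $\varrho=0$, or if $\omega=0$, since then $\mathbf C^*=\mathbf C$. As $\tau_1=0$, (5.3) shows that its second and fourth coordinates have covariance $\varrho\sigma_1\sigma_2\mathbb E\Theta_\omega$. Hence $\omega=0$ is necessary when $\varrho\ne0$. □

For a fixed step size, the four coordinates behave in four different ways.

**5.5 Theorem.** *Let $h\in(0,1/b]$ be fixed and $n\to\infty$. In the notation of Proposition 4.7, with $\boldsymbol\tau=\mathbf I_2$, we have jointly*
$$\frac{\hat a}T\xrightarrow{\mathcal L}\lambda_h^2\Gamma_1,\qquad T\Big(\hat b-b+\frac{b^2h}4\Big)\xrightarrow{\mathcal L}\frac{\lambda_hw_1\Gamma_1^2-\sigma_1q\mathsf M_3}{\lambda_hw_2\Gamma_2},$$
$$\hat\alpha-\alpha\xrightarrow{\mathcal L}\sigma_2\lambda_h\Big(\tilde{\mathsf M}_1-\frac{w_1\Gamma_1}{w_2\Gamma_2}\tilde{\mathsf M}_3\Big),\qquad T(\hat\beta-\beta)\xrightarrow{\mathcal L}-\frac{\sigma_2\tilde{\mathsf M}_3}{\lambda_hw_2\Gamma_2}.$$
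*All four limits are non-degenerate.*

**Proof.** Now $R=\lambda_hT$ with fixed $\lambda_h>0$. Lemma 4.6 and Proposition 4.7 give
$$\Big(\frac{\bar Y}T,\frac{A_1}{T^2},\frac{A_2}{T^3},\frac\Delta{T^4}\Big)\xrightarrow{\mathcal L}\big(\lambda_h^2w_1\Gamma_1,\ \lambda_h^2\Gamma_1,\ \sigma_1q\lambda_h^3\mathsf M_3,\ \lambda_h^4w_2\Gamma_2\big),$$
jointly with $\tilde M_j/T^j\xrightarrow{\mathcal L}\lambda_h^j\tilde{\mathsf M}_j$ for $j=1,3$. Substitute these in (3.3). The first limit is a stable variable. The other three are conditionally normal with positive variance, because $\mathbf C$ is positive definite. □

**5.6 Remark.** One may modify the scheme by replacing $Z_k$ with $|Z_k|$ after every step. The law of $(U_k)$ is unchanged, and the cross variations then contain $E_j$ in place of $E_j^*$. The proofs apply with $\Theta_\omega=1$ and $\Gamma_j^*=\Gamma_j$. This removes the condition $Th^{\nu-1}\to0$, and the criteria stated for $\varrho=0$ then hold for every $\varrho$.

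**5.7 Remark.** The limit laws at the thresholds are expressed through the exact rates $\lambda_h$ and $\omega_h$. We have determined their orders, which is all that the criteria require. We have not shown that $h^{1/2-\nu}\lambda_h$ and $h^{1-\nu}\omega_h$ converge.

## 6 The implicit scheme and a numerical comparison

Put $\bar q:=1+bh/2$. In the DISRE scheme, $Z_{k+1}$ is the positive solution of
$$\bar qZ_{k+1}-\frac{ch}{Z_{k+1}}=Z_k+s\sqrt h\,\eta_{k+1}.$$
The variables $Y_k$, $X_k$ and the LSE are defined from $(Z_k)$ as before. Here only the bias condition remains.

**6.1 Theorem.** *For the DISRE scheme with $h\to0$,*
$$\hat\vartheta-\vartheta=-h\,(ab+u_1,\ b^2+u_2,\ 0,\ 0)^\top+o_{\mathbb P}(h)+T^{-1/2}\boldsymbol\zeta_n,$$
*where $\boldsymbol\zeta_n\xrightarrow{\mathcal L}\mathcal N_4(0,\mathbf S\otimes\boldsymbol\Sigma)$. In particular, (1.2) holds if and only if $Th^2\to0$.*

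**Proof.** Squaring the recursion gives
$$\bar q^2Y_{k+1}=Y_k+(a+bch)h-\frac{c^2h^2}{Y_{k+1}}+\sigma_1Z_k\sqrt h\,\eta_{k+1}+s^2h(\eta_{k+1}^2-1).\tag{6.1}$$
In particular $\bar q^2Y_{k+1}\le(Z_k+s\sqrt h\,\eta_{k+1})^2+Ch$. For integers $j\ge1$ it follows that
$$\bar q^{2j}\,\mathbb EY_{k+1}^j\le\mathbb EY_k^j+C_jh(1+\mathbb EY_k^{j-1}).$$
By induction, all positive moments are bounded uniformly in $k$ and $h$.

Write $x=Z_k/(s\sqrt h)$, $x'=Z_{k+1}/(s\sqrt h)$ and $\eta=\eta_{k+1}$, so that $\bar qx'-\kappa/x'=x+\eta$. Then
$$x'\ge(x+\eta)/\bar q,\qquad 1/x'\le C(1+|\eta|).\tag{6.2}$$
For large $x$ and $|\eta|\le x/2$, we also have $x'=(x+\eta)/\bar q+\kappa/x+O((1+|\eta|)x^{-2})$. Therefore
$$\mathbb E(\psi_p(x')\mid x)-\psi_p(x)=O(hx^{-p})+\tfrac p2(p-d)x^{-p-2}+O(x^{-p-3}).$$
The argument of Lemma 4.1, applied to $h^{-p/2}\psi_p(x\vee K)$ alone, gives the second bound in (4.4). By (6.2), $\mathbb E((x')^{-p-2}\mid x)\le C(x\vee1)^{-p-2}$. Hence $\frac1n\sum\mathbb EZ_{k+1}^{-p-2}\le C$.

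The proof of Lemma 4.5 now applies, without the indicator term. With the moment bounds, it gives $\frac1n\sum Y_k^j\to m_j$ for $j=1,2,3$, and $\frac1n\sum Y_{k+1}^{-1}\to m_{-1}$, in probability. Moreover, the identity $x/x'=\bar q-\kappa/(x')^2-\eta/x'$ and (6.2) yield
$$|Y_k/Y_{k+1}-\bar q^2|\le C\sqrt h\,(1+|\eta_{k+1}|)^3/Z_{k+1}.$$
Thus $\frac1n\sum Y_k/Y_{k+1}\to1$ in mean.

The linear part of (6.1) corresponds to the drift parameters
$$\frac{a+bch}{\bar q^2}=a+(bc-ab)h+O(h^2),\qquad \frac{1-\bar q^{-2}}h=b-\tfrac34b^2h+O(h^2).$$
The term containing $1/Y_{k+1}$ contributes $-hc^2\bar{\mathbf G}^{-1}(m_{-1},-1)^\top+o_{\mathbb P}(h)$ to $(\hat a,\hat b)^\top$. By (5.1), the terms of order $h$ add up to $-h(ab+u_1,b^2+u_2)^\top$.

The terms containing $\eta_{k+1}^2-1$ contribute $o_{\mathbb P}(T^{-1/2})$. The remaining martingales, divided by $\sqrt T$, have quadratic variations with the same constant limits as in the continuous model. The martingale central limit theorem [14] completes the proof. □

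We close with a comparison with the published simulations. The DISRE experiments in [4, Section 5] use $a=0.4$, $b=0.3$, $\sigma_1=0.4$, $h=0.1$ and $T=5000$. Thus $\nu=5$ and $Th^2=50$.

| Parameter | $a$ | $b$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| Term of order $h$ in Theorem 6.1 | $-0.0127$ | $-0.0090$ | $0$ | $0$ |
| Bias reported in [4, Table 2] | $-0.0109$ | $-0.0076$ | $0.0002$ | $0.0001$ |

Barczy, Nyul and Pap suggested two possible causes for the bias in $(\hat a,\hat b)$: different speeds of weak convergence for the two pairs of parameters, and the discretization of $Y$. The first order discretization term has the observed sign, is within 20% of the reported values for $a$ and $b$, and vanishes for $\alpha$ and $\beta$. This supports the second explanation.

## References

[1] A. Alfonsi, On the discretization schemes for the CIR (and Bessel squared) processes. *Monte Carlo Methods Appl.* 11 (2005).

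[2] M. Arnaudon, A. Thalmaier and F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130 (2006).

[3] M. Barczy, B. Basrak, P. Kevei, G. Pap and H. Planinić, Statistical inference of subcritical strongly stationary Galton–Watson processes with regularly varying immigration. arXiv:1910.01420.

[4] M. Barczy, B. Nyul and G. Pap, Least squares estimation for the subcritical Heston model based on continuous time observations. arXiv:1511.05948.

[5] M. Brešar, A. Mijatović and G. Roberts, Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

[6] R. Davis and S. Resnick, Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14 (1986).

[7] S. Dereich, A. Neuenkirch and L. Szpruch, An Euler-type method for the strong approximation of the Cox–Ingersoll–Ross process. *Proc. R. Soc. A* 468 (2012).

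[8] I. Gyöngy, A note on Euler's approximations. *Potential Anal.* 8 (1998).

[9] M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

[10] L. Journel, Weak error expansion of a stopped numerical scheme for singular Langevin process. arXiv:2306.13523.

[11] D. Lamberton and G. Pagès, Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8 (2002).

[12] J. Lamperti, Criteria for the recurrence or transience of stochastic process I. *J. Math. Anal. Appl.* 1 (1960).

[13] Z. Li and C. Ma, Asymptotic properties of estimators in a stable Cox–Ingersoll–Ross model. *Stochastic Process. Appl.* 125 (2015).

[14] R. S. Liptser and A. N. Shiryaev, *Theory of Martingales*. Kluwer, 1989.

[15] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks*. Cambridge University Press, 2017.

[16] A. Neuenkirch and L. Szpruch, First order strong approximations of scalar SDEs with values in a domain. arXiv:1209.0390.

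[17] L. Overbeck and T. Rydén, Estimation in the Cox–Ingersoll–Ross model. *Econometric Theory* 13 (1997).

[18] A. Pavlis and U. Çetin, Weak convergence rate for the Cox–Ingersoll–Ross process. arXiv:2607.07552.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
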